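# The Bias of Robust Averaging in Q-learning Is Ordered by Divisibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** 2RA Q-learning keeps $N$ tables, updates a randomly chosen one at $N$ times the usual learning rate, and computes its target from their average. We ask how its overestimation depends on $N$. We prove that $M$ tables overestimate no more than $N$ tables, in every Markov decision process and at every time, if and only if $M$ divides $N$. In particular, a single table always overestimates least. We extend this to a necessary and sufficient condition for comparing any two ensembles with random update masks. Lastly, we show that for small learning rates, averaging multiplies the leading-order bias by $\sqrt{2/(2-\alpha)}$ and the mean-squared error by $2/(2-\alpha)$, where $\alpha$ is the learning rate of an individual table.

## 1 Introduction

Q-learning [1] estimates the optimal action values of a Markov decision process (MDP) from sampled transitions. Its target contains a maximum of noisy estimates and therefore tends to be too large [2]. Several remedies maintain more than one table [3, 4, 5].

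One of them is the 2RA Q-learning of Schmitt-Förster and Sutter [6]. It has two parameters: a robustness radius $\rho$, which in the tabular case shifts the target, and a number $N$ of tables that are averaged. Their Theorem 3.2 shows that for $\rho=0$ the bias of the target vanishes as $N\to\infty$, and their Remark 3.2 concludes that a larger $N$ lowers the bias. That limit fixes the time and the learning rate of each table, so the average stops moving. To keep pace with Watkins' method, their Theorem 3.3 and their experiments multiply the learning rate by $N$.

This leaves a basic question. *At matched learning rates, when does one ensemble overestimate less than another?*

**Related Work.** The bias of Maxmin Q-learning [4] and the variance of Averaged-DQN [5] were computed in models that postulate independent or uncorrelated errors. We compare the actual iterates, whose errors are coupled through their targets. Weng et al. [7] showed that Double Q-learning, with a doubled learning rate and an averaged output, has the asymptotic mean-squared error of Q-learning. The analogous result for 2RA is in [6]. Both assume a unique optimal policy and a fixed ensemble size, and this limit does not distinguish between ensemble sizes. For a single table with constant learning rate $\eta$, scaling limits and a bias of order $\sqrt\eta$ under ties are due to Zhang et al. [8] and Zhang and Xie [9]. Our limit theorem adds ensembles of size up to $1/\eta$.

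Random update masks appear in Bootstrapped DQN [10]. Our comparison is modelled on Blackwell's comparison of experiments [11], and its sufficiency part is a Rao–Blackwell argument. Andrieu and Vihola [12] used convex order and martingale couplings in a similar way to compare Monte Carlo algorithms.

**Contribution.**

- We characterize when one masked ensemble overestimates no more than another on all data, see Theorem 3.1.
- For 2RA the condition is divisibility. It remains necessary for a single trajectory of a stationary policy with a constant learning rate, see Theorem 3.2.
- For the linearized recursion of [6], the mean-squared error is nondecreasing in $N$ at every finite time, see Theorem 3.3.
- We find the exact asymptotic cost of averaging, allowing tied optimal actions and growing ensembles, see Theorem 3.4.

## 2 Problem Setting

Consider a finite MDP with state-action pairs $\mathcal X$, kernel $P$, reward $r$ and discount factor $\gamma\in(0,1)$. Action sets may depend on the state. Let $T$ be the Bellman optimality operator, $Q^\star$ its fixed point, and $V^\star(s)=\max_aQ^\star(s,a)$. We write $\|\cdot\|$ for the maximum norm.

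A *mask* with $N$ copies is a random vector $W\in[0,\infty)^N$ with finite support and $\mathbb E[W^{(i)}]=1$ for every $i$. At step $n$ the learner receives a batch of transitions $(x,s')$ with distinct pairs $x$, and draws an independent copy $W_n$ of the mask. For each transition in the batch it sets

$$
\begin{aligned}
Q^{(i)}_{n+1}(x)&=(1-\eta_nW_n^{(i)})\,Q^{(i)}_n(x)+\eta_nW_n^{(i)}\,Y_n(x),\qquad i=1,\dots,N,\\
Y_n(x)&=r(x)+\gamma\big(\widehat V_n(s')-\sqrt{\rho_n}\big),
\end{aligned}\tag{1}
$$

where $\widehat Q_n=\frac1N\sum_iQ_n^{(i)}$ and $\widehat V_n(s)=\max_a\widehat Q_n(s,a)$. Other entries do not change. All copies start from the same table $Q_0$, and we require $0\le\eta_nW^{(i)}\le1$. Batches of size one give asynchronous learning.

We have three examples in mind.

- *A single table* has $N=1$ and $W=1$. For $\rho_n=0$ this is Watkins' Q-learning.
- *2RA Q-learning* has $W^{(i)}=N\mathbf 1\{I=i\}$ with $I$ uniform on $\{1,\dots,N\}$. This is the tabular method of [6] with learning rate $N\eta_n$.
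- *The Bernoulli mask* $\mathrm B(N,p)$ has independent coordinates, equal to $1/p$ with probability $p$ and to $0$ otherwise.

An *instance* consists of the MDP, $Q_0$, the batches, the learning rates and the radii. We measure the estimation bias by $\mathbb E[\widehat V_n(s)]-V^\star(s)$. Primes denote the iterates obtained on the same instance with a second mask $W'$. We write $W\preceq W'$ if

$$
\mathbb E[\widehat V_n(s)]\le\mathbb E[\widehat V'_n(s)]\quad\text{for all }n,s\tag{2}
$$

on every deterministic instance that is admissible for both masks. By conditioning, (2) then holds for random instances independent of the masks. This includes trajectories of a fixed behavioural policy and learning rates based on visit counts.

## 3 Comparison of Averaging Schemes

Let $W$ have $M$ copies and $W'$ have $N$ copies. We say that $W'$ *splits* $W$ if the two can be coupled so that every random variable occurs with the same relative frequency in the two lists

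$$
\big(\mathbb E[W'^{(i)}\mid W]\big)_{i\le N}\qquad\text{and}\qquad\big(W^{(k)}\big)_{k\le M}.
$$

Suppose the coordinates of $W$ are distinct random variables. The condition then says that the $N$ copies form $M$ groups of equal size, and that each mask coordinate in group $k$ has conditional mean $W^{(k)}$.

Section 3.1 shows that splitting is the only way for (2) to hold on all instances. Section 3.2 treats the mean-squared error at finite times, and Section 3.3 determines the size of both effects.

### 3.1 Estimation Bias

**Theorem 3.1 (Comparison of ensembles).** *For any two masks, the following are equivalent.*

(i) *$W'$ splits $W$.*

(ii) *On every instance, $\mathbb E[f(\widehat Q_0,\dots,\widehat Q_n)]\le\mathbb E[f(\widehat Q'_0,\dots,\widehat Q'_n)]$ for all $n$ and all convex, coordinatewise nondecreasing $f$.*

(iii) *$W\preceq W'$.*

The proof uses two classical results.

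**Lemma 3.1 (Strassen [13]; Ryll-Nardzewski, see [14, Theorem 1.1]).**

(a) *Let $U,U'$ be finitely supported random vectors with $\mathbb E[f(U)]\le\mathbb E[f(U')]$ for all convex $f$. Then they can be coupled so that $\mathbb E[U'\mid U]=U$.*

(b) *If an infinite random sequence in a finite set has the same law as each of its subsequences, then it is conditionally i.i.d. given a random probability measure.*

*Proof of Theorem 3.1.* Assume (i), and draw i.i.d. pairs $(W_n,W_n')$ from the coupling. Choose $g(i)$ with $\mathbb E[W'^{(i)}\mid W]=W^{(g(i))}$. Copies with identical mask coordinates have identical tables, so

$$
\frac1N\sum_{i=1}^NQ_n^{(g(i))}=\widehat Q_n .
$$

Let $\mathcal G=\sigma(W_0,W_1,\dots)$. We claim that, entrywise,

$$
\mathbb E[Q_n'^{(i)}\mid\mathcal G]\ge Q_n^{(g(i))}\quad\text{for all }i.\tag{3}
$$

This holds for $n=0$. If it holds for $n$, then $\mathbb E[\widehat Q_n'\mid\mathcal G]\ge\widehat Q_n$, and Jensen's inequality gives $\mathbb E[Y'_n(x)\mid\mathcal G]\ge Y_n(x)$. Given $\mathcal G$, the mask $W_n'$ is independent of the earlier masks. Hence, for every updated pair $x$,

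$$
\mathbb E[Q_{n+1}'^{(i)}(x)\mid\mathcal G]=(1-\eta_nW_n^{(g(i))})\,\mathbb E[Q_n'^{(i)}(x)\mid\mathcal G]+\eta_nW_n^{(g(i))}\,\mathbb E[Y_n'(x)\mid\mathcal G].
$$

Both coefficients are nonnegative, which proves (3) for $n+1$. A second use of Jensen's inequality gives (ii). Clearly (ii) implies (iii).

We now assume (iii) and prove (i) in four steps.

*Step 1: Storing moments of the masks.* Fix an admissible $\eta>0$ and take $\rho_n=0$. For a nonempty finite set $L$ of steps, define

$$
\Pi_L=\frac1M\sum_{k=1}^M\prod_{j\in L}(1-\eta W_j^{(k)}),
$$

and define $\Pi'_L$ likewise. Write $K<L$ if $\max K<\min L$.

Fix $m$. For nonempty $K,L\subset\{0,\dots,m-1\}$ create the following states, each with one action of reward zero.

- The state $s_L$ has initial value $1$ and leads to an absorbing state of value $0$.
- For $K<L$, the state $s_{K,L}$ has initial value $0$ and leads to $s_K$.

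Update $s_L$ and $s_{K,L}$ exactly at the steps in $L$, with learning rate $\eta$. After $m$ steps their values are $\Pi_L$ and $\gamma\Pi_K(1-\Pi_L)$. Let $U$ be the vector of all these values. Since $\mathbb E[\Pi_L]=(1-\eta)^{|L|}$ and disjoint sets of steps are independent, $\mathbb E[U]=\mathbb E[U']$.

*Step 2: Evaluating convex functions.* We show that $\mathbb E[f(U)]\le\mathbb E[f(U')]$ for every convex $f$. By approximation it suffices to treat a finite maximum $f(u)=\max_a(c_a^\top u+d_a)$ with rational vectors $c_a$. Because the means agree, we may multiply $f$ by a positive number and add a linear function. We may therefore assume that every $c_a$ has nonnegative integer entries.

Add a state $o$ with one action for each $a$. This action has reward zero, a uniform transition law, and initial value $\varepsilon\gamma Rd_a$, where $R\in\mathbb N$. After the first $m$ steps, present each transition $((o,a),s)$ exactly $Rc_a(s)$ times, one at a time and with learning rate $\varepsilon$. For fixed $R$, recursion (1) gives

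$$
Q^{(i)}(o,a)=\varepsilon\gamma\Big(Rd_a+\sum_tW_t^{(i)}U(s_t)\Big)+O(\varepsilon^2),
$$

where the sum runs over the updates of $(o,a)$. By the law of large numbers,

$$
\lim_{R\to\infty}\lim_{\varepsilon\to0}\frac{\mathbb E[\widehat V(o)]}{\varepsilon\gamma R}=\mathbb E[f(U)].
$$

The same holds for $W'$, so (iii) yields the claim.

Couple $U$ and $U'$ by Lemma 3.1(a). Then draw $W_0,\dots,W_{m-1}$ from their conditional law given $U$ and, independently, the primed masks given $U'$. By linearity,

$$
\mathbb E[\Pi'_L\mid(W_j)_j]=\Pi_L,\qquad
\mathbb E[\Pi'_K\Pi'_L\mid(W_j)_j]=\Pi_K\Pi_L\quad(K<L).\tag{4}
$$

*Step 3: Symmetrizing the coupling.* Let $\mathcal C$ be the set of couplings of the two infinite i.i.d. mask sequences that satisfy (4) for all finite $K,L$. These identities can be tested against functions of finitely many $W_j$. Hence $\mathcal C$ is weakly compact, and it contains any limit point of the couplings of Step 2, extended by independent masks, as $m\to\infty$. By the tower property, passing to a subsequence of the steps maps $\mathcal C$ into itself.

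Take an element of $\mathcal C$. For each $m$, partition the laws of $m$ mask pairs into finitely many cells of total variation diameter at most $1/m$. Colour each increasing $m$-tuple of steps by the cell containing its law. Ramsey's theorem gives an infinite subsequence on which all $m$-tuples have one colour.

A limit point of the resulting couplings, as $m\to\infty$, lies in $\mathcal C$ and has the same law as each of its subsequences. By Lemma 3.1(b), its pairs $(W_j,W_j')$ are i.i.d. given a random law $\Theta$. By the law of large numbers, the marginals of $\Theta$ are almost surely the laws of $W$ and $W'$. In particular, $(W_j)_j$ is independent of $\Theta$.

*Step 4: Identifying the groups.* Let $\Omega$ be the support of $W$. Define points $h_i,e_k\in[0,1]^\Omega$ by

$$
h_i(w)=1-\eta\,\mathbb E_\Theta[W'^{(i)}\mid W=w],\qquad e_k(w)=1-\eta w^{(k)},
$$

and put $\nu=\frac1N\sum_i\delta_{h_i}$ and $\nu_0=\frac1M\sum_k\delta_{e_k}$. The measure $\nu$ is random through $\Theta$.

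Consider a monomial $p(h)=h(w_0)\cdots h(w_{l-1})$, with repetitions allowed. Apply (4) with $K=\{0,\dots,l-1\}$ and $L=l+K$, on the event that $W_j=W_{l+j}=w_j$ for all $j<l$. This event has positive probability and is independent of $\Theta$, so

$$
\mathbb E\Big[\int p\,d\nu\Big]=\int p\,d\nu_0,\qquad
\mathbb E\Big[\Big(\int p\,d\nu\Big)^2\Big]=\Big(\int p\,d\nu_0\Big)^2 .
$$

Thus $\int p\,d\nu=\int p\,d\nu_0$ almost surely. There are countably many monomials, and they determine a measure on a cube. Hence $\nu=\nu_0$ almost surely, and almost every value of $\Theta$ is a coupling that establishes (i). ∎

**Corollary 3.1 (Ensemble size).**

(a) *A single table satisfies $1\preceq W'$ for every mask $W'$.*

(b) *If $W$ has distinct coordinates and $W\preceq W'$, then $M$ divides $N$.*

(c) *For 2RA masks, $W\preceq W'$ if and only if $M$ divides $N$.*

(d) *For $p<1$, $\mathrm B(M,p)\preceq\mathrm B(N,q)$ if and only if $M$ divides $N$ and $(1-q)^{N/M}\ge1-p$.*

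*Proof.* Assertions (a) and (b) follow from Theorem 3.1 and the definition of splitting. For sufficiency in (c), form $M$ equal groups and let $I$ be the group containing $I'$.

In (d), all coordinates in group $k$ must vanish when $W^{(k)}=0$, which forces the inequality. Conversely, assume the inequality. Let $W^{(k)}=1/p$ whenever some coordinate in group $k$ is nonzero. On the remaining event, randomize independently so that $\mathbb P(W^{(k)}=1/p)=p$. Then $\mathbb E[W'^{(i)}\mid W]=W^{(k)}$ for every $i$ in group $k$. ∎

The converse in Theorem 3.1 uses batches and varying learning rates. For 2RA Q-learning neither is needed.

**Theorem 3.2 (Divisibility on a single trajectory).** *Suppose that $M$ does not divide $N$, and let $\rho_n=0$. For every sufficiently small constant learning rate $\eta$ there are an MDP, an initial table, a stationary behavioural policy with full support, a time $n$ and a state $o$ with the following property. When 2RA Q-learning is run along one trajectory, $\mathbb E[\widehat V_n(o)]$ is strictly larger with $M$ copies than with $N$ copies. The expectation is over both the trajectory and the masks.*

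The proof is in Appendix A.

### 3.2 Finite-Time Mean-Squared Error

The error analysis in [6] passes to a linear recursion of the form

$$
\theta^{(i)}_{n+1}=\theta^{(i)}_n+N\eta_n\mathbf 1\{I_n=i\}\big(b_n-A_n\theta_n^{(i)}+G_n\widehat\theta_n\big),\qquad\widehat\theta_n=\frac1N\sum_i\theta_n^{(i)},\tag{5}
$$

where $b_n,A_n,G_n$ are determined by the data. This recursion is exact for policy evaluation with linear features. Its second moments are ordered by the size of $N$, with no divisibility condition.

**Theorem 3.3 (Monotone mean-squared error).** *Fix the data, the learning rates and a common initial vector in (5). For every $n$, the mean of $\widehat\theta_n$ does not depend on $N$, and its covariance is nondecreasing in $N$ in the positive semidefinite order. Hence $\mathbb E\|\widehat\theta_n-\theta^\star\|_2^2$ is nondecreasing in $N$ for every $\theta^\star$.*

*Proof.* Put $\delta_n=b_n+(G_n-A_n)\widehat\theta_n$, $z_n=\theta_n^{(I_n)}-\widehat\theta_n$ and $u_n=\delta_n-A_nz_n$. One copy moves by $N\eta_nu_n$. The average therefore moves by $\eta_nu_n$, and the empirical covariance of the copies changes by

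$$
\eta_n(z_nu_n^\top+u_nz_n^\top)+(N-1)\eta_n^2u_nu_n^\top.\tag{6}
$$

Given the past, $z_n$ has mean zero, so $\mathbb E[\widehat\theta_n]$ does not depend on $N$. Let $\Sigma_n$ be the covariance of $\widehat\theta_n$, and let $C_n=\mathbb E[z_nz_n^\top]$ be the expected empirical covariance. With $k=N-1$, and dropping the index $n$ on the right,

$$
\begin{aligned}
\Sigma_{n+1}&=(\mathrm{Id}+\eta(G-A))\,\Sigma\,(\mathrm{Id}+\eta(G-A))^\top+\eta^2ACA^\top,\\
C_{n+1}&=C-\eta(AC+CA^\top)+k\eta^2ACA^\top+k\eta^2\big(\mathbb E[\delta]\mathbb E[\delta]^\top+(G-A)\Sigma(G-A)^\top\big).
\end{aligned}
$$

The right-hand sides are nondecreasing in $k$ and in $\Sigma$. For $k\ge1$ they are also nondecreasing in $C$, because the first three terms of $C_{n+1}$ equal

$$
(1-\tfrac1k)\,C+\tfrac1k(\mathrm{Id}-k\eta A)\,C\,(\mathrm{Id}-k\eta A)^\top .
$$

The claim follows by induction on $n$, increasing first $k$ and then $(\Sigma,C)$. ∎

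### 3.3 Asymptotic Cost of Averaging

Consider tabular 2RA Q-learning with $\rho_n=0$, constant $\eta$ and fixed $Q_0$. The data form one trajectory $X_n=(S_n,A_n)$ of a stationary policy. We assume that this chain is irreducible on $\mathcal X$, with invariant law $\mu$. Let $\mathcal A^\star(s)$ be the set of optimal actions at $s$, and define

$$
\sigma^2(x)=\gamma^2\operatorname{Var}_{P(\cdot|x)}(V^\star),\qquad
F(z)(x)=\gamma\sum_{s'}P(s'|x)\max_{a\in\mathcal A^\star(s')}z(s',a)-z(x).
$$

With independent standard Brownian motions $B(x)$, let $Z$ solve

$$
dZ_t(x)=\mu(x)F(Z_t)(x)\,dt+\sqrt{\mu(x)}\,\sigma(x)\,dB_t(x),\qquad Z_0=0.\tag{7}
$$

**Theorem 3.4 (Cost of averaging).** *As $t\to\infty$, $Z_t$ converges in law to a vector $Z_\infty$. Consider any sequence of triples $(\eta,N,n)$ with $\eta\to0$, $N\eta\le1$, $N\eta\to\alpha\in[0,1]$ and $n\eta/\log(1/\eta)\to\infty$. Then*

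$$
\frac{\widehat Q_n-Q^\star}{\sqrt\eta}\ \xrightarrow{\ d\ }\ \sqrt{\frac2{2-\alpha}}\;Z_\infty .
$$

*Moreover, with $b(s)=\mathbb E[\max_{a\in\mathcal A^\star(s)}Z_\infty(s,a)]$,*

$$
\frac{\mathbb E[\widehat V_n(s)]-V^\star(s)}{\sqrt\eta}\to\sqrt{\frac2{2-\alpha}}\;b(s),\qquad
\frac{\mathbb E\|\widehat Q_n-Q^\star\|_2^2}{\eta}\to\frac2{2-\alpha}\,\mathbb E\|Z_\infty\|_2^2 .
$$

Watkins' Q-learning corresponds to $\alpha=0$.

Let $\mathcal F_n=\sigma(X_0,\dots,X_n,I_0,\dots,I_{n-1})$. Call a random sequence *small* if, for all sufficiently small $\eta$, its $n$-th term has $L^4$ norm at most $C(\sqrt\eta+e^{-cn\eta})$. All constants and bounds below are independent of $\eta$, $N$ and $n$.

**Lemma 3.2 (Moment bound).** *Let $D_n\in\mathbb R^{\mathcal X}$ be bounded and adapted. Suppose that only coordinate $X_n$ changes at step $n$, and that*

$$
D_{n+1}(X_n)=(1-\vartheta)D_n(X_n)+\vartheta g_n+\eta(\xi_n+p_n).
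$$

*Here $\vartheta\in[\eta,1]$, $|g_n|\le\gamma\|D_n\|$, the $\xi_n$ are bounded martingale differences, and $(p_n)$ is small. Then $(\|D_n\|)$ is small.*

*Proof.* Consider the block of $m=\lceil1/\eta\rceil$ steps starting at $n$. Put

$$
\Xi_k(x)=\eta\sum_{j=n}^{k-1}\mathbf 1\{X_j=x\}(\xi_j+p_j),\qquad\beta=\max_{n\le k\le n+m}\|\Xi_k\| .
$$

The Burkholder and Minkowski inequalities give $\|\beta\|_{L^4}\le C(\sqrt\eta+e^{-cn\eta})$. The vector $y_k=(|D_k-\Xi_k|-2\beta/(1-\gamma))_+$ satisfies

$$
y_{k+1}(X_k)\le(1-\vartheta)y_k(X_k)+\vartheta\gamma\|y_k\| ,
$$

and its other coordinates do not change. Hence $\|y_k\|\le\|D_n\|$ throughout the block. If $J$ is the least number of visits to a pair in the block, it follows that $\|y_{n+m}\|\le\kappa\|D_n\|$, where $\kappa=\gamma+(1-\gamma)(1-\eta)^J$.

By the ergodic theorem, $\eta J\to\min_x\mu(x)$ in probability from every initial pair. Thus $\mathbb E[\kappa^4\mid\mathcal F_n]\le\bar\kappa^4$ for a constant $\bar\kappa<1$ and all small $\eta$. We obtain

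$$
\|D_{n+m}\|_{L^4}\le\bar\kappa\|D_n\|_{L^4}+C(\sqrt\eta+e^{-cn\eta}).
$$

Iterating proves the claim, possibly with a smaller $c$. ∎

*Proof of Theorem 3.4.* Since $N\eta\le1$, all copies and targets are bounded by $\max\{\|Q_0\|,\|r\|/(1-\gamma)\}$. Let $\Delta_n=\widehat Q_n-Q^\star$, and let $v_n(x)$ be the empirical variance of the copies at $x$. With all tables evaluated at $X_n$, put

$$
\delta_n=Y_n-\widehat Q_n,\qquad z_n=Q_n^{(I_n)}-\widehat Q_n,\qquad\xi_n=Y_n-T\widehat Q_n-z_n .
$$

Given $\mathcal F_n$, the variable $z_n$ is independent of $Y_n$, with mean zero and variance $v_n(X_n)$. The average satisfies

$$
\Delta_{n+1}(X_n)=(1-\eta)\Delta_n(X_n)+\eta\,(T\widehat Q_n-Q^\star)(X_n)+\eta\xi_n,\tag{8}
$$

so $(\|\Delta_n\|)$ is small by Lemma 3.2.

We next determine the spread of the copies. Let $\lambda=(N-1)\eta$ and $\bar v=\lambda\sigma^2/(2-\lambda)$. The computation behind (6) gives

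$$
v_{n+1}(X_n)-v_n(X_n)=2\eta z_n(\delta_n-z_n)+\lambda\eta(\delta_n-z_n)^2 .
$$

Since $\mathbb E[\delta_n^2\mid\mathcal F_n]=\sigma^2(X_n)+O(\|\Delta_n\|)$, this increment has conditional mean

$$
-(2-\lambda)\eta\,(v_n-\bar v)(X_n)+O(\eta\|\Delta_n\|).
$$

Lemma 3.2, with $\vartheta=(2-\lambda)\eta$ and $g_n=0$, shows that $(\|v_n-\bar v\|)$ is small. Consequently, up to a small sequence,

$$
\mathbb E[\xi_n^2\mid\mathcal F_n]=\sigma^2(X_n)+\bar v(X_n)=\frac{2\sigma^2(X_n)}{2-\lambda}.\tag{9}
$$

Now fix $t>0$. Put $n_0=n-\lfloor t/\eta\rfloor$ and $e_\eta(u)=\Delta_{n_0+\lfloor u/\eta\rfloor}/\sqrt\eta$ for $u\in[0,t]$. Coordinatewise, (8) reads

$$
e_\eta(u)=e_\eta(0)+\int_0^uF_\eta(e_\eta(w-))\,dL_\eta(w)+R_\eta(u).
$$

Here $L_\eta(u)(x)$ is $\eta$ times the number of visits to $x$ since $n_0$, and $R_\eta(u)(x)$ is the sum of $\sqrt\eta\,\xi_k$ over these visits. The map

$$
F_\eta(z)=\frac{T(Q^\star+\sqrt\eta z)-Q^\star}{\sqrt\eta}-z
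$$

is $2$-Lipschitz, and it equals $F$ on any given bounded set once $\eta$ is small.

By the ergodic theorem, $L_\eta(u)\to\mu u$ uniformly in probability. Put $c_\alpha=\sqrt{2/(2-\alpha)}$. The martingale $R_\eta$ has jumps of size $O(\sqrt\eta)$, and different coordinates never jump together. By (9), its predictable covariation tends in probability to $c_\alpha^2u\operatorname{diag}(\mu\sigma^2)$. These are the hypotheses of the martingale central limit theorem [15, Theorem 7.1.4], so $R_\eta$ converges in law to $c_\alpha\sqrt\mu\,\sigma B$.

The vectors $e_\eta(0)$ are bounded in $L^4$. Along a subsequence, Skorokhod's representation lets us assume that $e_\eta(0)$, $L_\eta$ and $R_\eta$ converge almost surely, the last two uniformly. Let $e$ be the pathwise solution of

$$
e(u)=e(0)+\int_0^u\mu F(e(w))\,dw+c_\alpha\sqrt\mu\,\sigma B_u .
$$

Since $e$ is continuous, $\int_0^uF_\eta(e)\,dL_\eta\to\int_0^u\mu F(e)\,dw$ uniformly in $u$. Gronwall's inequality then gives $e_\eta\to e$ uniformly.

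The difference $y$ of two solutions with the same driving path satisfies $\dot y(x)=\mu(x)(g(x)-y(x))$ with $|g(x)|\le\gamma\|y\|$. Its norm therefore decays exponentially at rate at least $(1-\gamma)\min_x\mu(x)$. Because $F$ is positively homogeneous, the solution started at zero is $c_\alpha Z$. Hence $\mathbb E\|e(t)-c_\alpha Z_t\|\le Ce^{-ct}$, with $C$ independent of $t$.

Every subsequential limit law of $\Delta_n/\sqrt\eta$ is thus within Wasserstein distance $Ce^{-ct}$ of the law of $c_\alpha Z_t$, for every $t$. This proves that $Z_t$ converges in law and identifies the limit of $\Delta_n/\sqrt\eta$.

Finally, $|\widehat V_n(s)-V^\star(s)|\le\|\Delta_n\|$, and with probability tending to one $\widehat V_n(s)-V^\star(s)=\max_{a\in\mathcal A^\star(s)}\Delta_n(s,a)$. The $L^4$ bound gives uniform integrability, and the two moment limits follow. ∎

**Remark 3.1 (Positivity of the bias).** The law of $Z_\infty$ is stationary for (7), so $\mathbb E[Z_\infty]=\gamma Pb$. Hence $b\ge\gamma\min_sb(s)$, which gives $b\ge0$. If $b(s)=0$, the coordinates $Z_\infty(s,a)$, $a\in\mathcal A^\star(s)$, must coincide almost surely. This is impossible if $s$ has two optimal actions and $\sigma>0$ at one of them, because their difference then has positive quadratic variation. In that case $b(s)>0$.

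**Remark 3.2 (Selection of the parameter $N$).** If each copy has a fixed learning rate $\alpha$, then $\eta=\alpha/N$, and the long-run bias does tend to zero as $N$ grows. A single table with learning rate $\alpha/N$ does better: its leading-order bias is smaller by the factor $\sqrt{1-\alpha/2}$. In [6] the bias is measured by $\mathbb E[\max_a\widehat Q_n]-\max_a\mathbb E[\widehat Q_n]$. By Theorem 3.4, the leading term of this quantity changes by the same factor.

## 4 Numerical Example

The failure of monotonicity in $N$ can be computed by hand. Take a state with two actions, each leading to an absorbing state of value zero. The first has reward $1/3$ and is initialized correctly. The second has reward $0$ and initial value $1$. Update the second action three times with $\eta=1/3$ and $\rho=0$. If copy $i$ receives $n_i$ of these updates, the average estimate is $\frac1N\sum_i(1-N/3)^{n_i}$.

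| $N$ | Estimate of the second action | Probabilities | Bias |
|---|---|---|---|
| 1 | $8/27$ | $1$ | $0$ |
| 2 | $6/27,\ 14/27$ | $3/4,\ 1/4$ | $5/108$ |
| 3 | $0,\ 9/27,\ 18/27$ | $2/9,\ 2/3,\ 1/9$ | $4/108$ |

The estimate has mean $8/27$ in every row, so our notion of bias and that of [6] agree here. Both ensembles overestimate more than the single table, and two copies overestimate more than three.

## 5 Discussion and Conclusion

At matched learning rates, the average in 2RA Q-learning follows the single-table recursion with additional centred noise, and the maximum turns this noise into overestimation. Any reduction of overestimation relative to Watkins' method must therefore come from the radius $\rho$. A single table with the same radius achieves at least the same reduction.

Our bias results concern tabular learning with a common initialization, data independent of the masks, and a target computed from the average. They do not cover data collected by the learner's own policy, or the targets of Double and Maxmin Q-learning. For general masks, we have proved that splitting is necessary only when a batch of transitions may share one mask.

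## A Single-Trajectory Construction

*Proof of Theorem 3.2.* Let $K\in\{M,N\}$ denote the ensemble size. Rewards and initial values are zero unless stated otherwise. A *fixed value* is provided by an action that has this initial value and is never played. We first build a list of transitions on which $M$ copies overestimate more than $N$ copies. We then arrange that no other trajectory contributes to the difference.

*Step 1: A convex function that detects divisibility.* Let a state $s$ have one action, leading to either of two states with fixed values $-1/\gamma$ and $0$. Update it $k$ times with the first successor and then $\ell$ times with the second, where $M$ divides $\ell$. Let $n_i$ count the first-stage updates of copy $i$, and let $I_1,\dots,I_\ell$ be the copies chosen in the second stage.

After the first stage, copy $i$ equals $(1-K\eta)^{n_i}-1$. After $j$ further updates,

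$$
\widehat V(s)=-k\eta+\eta^2U_j+O(\eta^3),\qquad U_0=K\sum_i\binom{n_i}2,\quad U_j=U_{j-1}+Kn_{I_j}.
$$

The mean $\mathbb E[U_j]=\binom k2+jk$ does not depend on $K$. With $J$ ranging over subsets of $\{1,\dots,\ell\}$, define

$$
f(U)=\Big(\max_{|J|=\ell/M}\sum_{j\in J}(U_j-U_{j-1})-\ell\big(k-\tfrac1M\big)\Big)_+ .
$$

As $\ell\to\infty$, the maximum divided by $\ell$ converges almost surely and boundedly to

$$
\Lambda=\max\Big\{\sum_it_in_i:\ 0\le t_i\le1,\ \sum_it_i=K/M\Big\}.
$$

If at most $K/M$ of the $n_i$ are positive, then $\Lambda=k$. Otherwise their number exceeds $K/M$ by at least $1/M$, and $\Lambda\le k-1/M$. Therefore

$$
\frac M\ell\,\mathbb E[f(U)]\to\mathbb P\big(\#\{i:n_i>0\}\le K/M\big).
$$

For $K=M$ this probability is $M^{1-k}$. For $K=N$ it is at most $2^N(\lfloor N/M\rfloor/N)^k$. Since $M$ does not divide $N$, we have $\lfloor N/M\rfloor/N<1/M$. We can thus fix $k$, and then $\ell$, so that $\mathbb E[f(U)]$ is strictly larger for $K=M$.

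*Step 2: Evaluating the function.* We can write $f(U)+\sum_jU_j=\max_a(c_a^\top U+d_a)$ with $c_a\in\{0,1,2\}^{\ell+1}$. Create a state $u$ with one action for each $a$, of initial value $\gamma^2\eta^4d_a$.

When $j$ second-stage updates have been made, do the following $c_{aj}$ times for each $a$. Create a new state $v$ whose only action has reward $\gamma k\eta$ and leads to $s$. Update this action once, so that $\widehat V(v)=\gamma\eta^3U_j+O(\eta^4)$. Then update $(u,a)$ with successor $v$.

At the end,

$$
\widehat V(u)=\gamma^2\eta^4\Big(f(U)+\sum_jU_j\Big)+O(\eta^5).
$$

For all small $\eta$, $\mathbb E[\widehat V(u)]$ is therefore strictly larger for $K=M$. Fix such an $\eta$.

*Step 3: Isolating one trajectory.* Append a transition $o\to u$, made by an action $a_o$ of a new state $o$. After every transition in the list, insert two dummy transitions, each from a new state to another new state of fixed value zero. Call the resulting list $s_j\to s_j'$, $j=1,\dots,L$. Each item is determined by its two endpoints, which are distinct. Consecutive items share no state, and the last two do not involve $o$.

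Enlarge the MDP as follows.

- Add states $y_0,\dots,y_{L+1}$. The state $y_0$ has fixed value $C$. For $j\ge1$, the state $y_j$ has an action, *link $j$*, leading to $y_{j-1}$.
- Let $a_o$ lead to either $u$ or $y_{L+1}$. Give $o$ a second action with fixed value $C'=(\gamma\eta)^{L+2}C/2$.
- Add *travel actions* $y_{j-1}\to s_j$ and $s_j'\to y_{j+1}$ for $1\le j\le L$, and $y_L\to o$.

Put $n=4L+3$. Once $C$ is chosen, we make the rewards and initial values of the travel actions so negative that they attain no maximum during the first $n$ steps. They then affect no other entry. Each action picks uniformly among its listed successors. The behavioural policy is uniform on the actions other than those providing fixed values, and the trajectory starts at $y_1$.

The *intended path* takes link 1. For $j=1,\dots,L$ it then follows

$$
y_{j-1}\to s_j\to s_j'\to y_{j+1}\to y_j ,
$$

and it ends with $y_L\to o\to y_{L+1}$. It has length $n$ and some probability $\pi_0>0$.

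The value $C$ can affect $\widehat Q_n(o,a_o)$ only if the trajectory takes links $1,\dots,L+1$ in this order and afterwards takes $o\to y_{L+1}$. We claim that only the intended path does so within $n$ steps. The successors of $y_{j-1}$ are $s_j$ and, if it exists, $y_{j-2}$. The predecessors of $y_{j+1}$ are $s_j'$ and $y_{j+2}$, with $o$ in place of $y_{j+2}$ when $j=L$. Because of the dummy transitions, these two sets are disjoint, and the only transition from the first to the second is $s_j\to s_j'$. The intended three steps are thus the unique shortest route between links $j$ and $j+1$. At least two more steps are needed after the last link, which proves the claim.

On every other trajectory, $\widehat Q_n(o,a_o)$ is bounded independently of $C$. For large $C$ we then have $\widehat V_n(o)=C'$ for both ensemble sizes.

On the intended path, link $j$ produces $\widehat V(y_j)=(\gamma\eta)^jC$. If $I$ and $I'$ are the copies chosen at the two updates of $a_o$, then for large $C$

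$$
\widehat V_n(o)=2C'+\gamma\eta\,\big(1-K\eta\mathbf 1\{I=I'\}\big)\widehat V(u).
$$

Here $\widehat V(u)$ is the variable of Step 2 and is independent of $(I,I')$. Taking expectations over the trajectory and the masks gives

$$
\mathbb E[\widehat V_n(o)]=(1+\pi_0)C'+\pi_0\gamma\eta(1-\eta)\,\mathbb E[\widehat V(u)],
$$

which is strictly larger for $K=M$.

Finally, give the unplayed actions arbitrary transitions. At the fixed time $n$ the expectation is continuous in the behavioural policy, so the strict inequality persists for a nearby policy with full support. ∎
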